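# A SECOND-MOMENT APPROACH TO THE MODE AGGREGATION THEOREM FOR THE CONDITIONAL-VENDI SCORE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Conditional-Vendi score measures the diversity that a generative model adds to its prompts. Its interpretation rests on a theorem of Jalali et al. (2024): under a mixture of prompt modes, the matrix-based conditional entropy of order $\alpha\ge2$ is close to an aggregate of the within-mode entropies. In this work, we seek a simpler proof of that theorem. We find that the stated inequality is false for every $\alpha\ge2$, so it cannot be proved as printed. Under the same hypotheses, we prove it with the constant $32$ replaced by $8(\alpha-1)\rho$, where $\rho$ is an explicit function of the aggregate entropy. We also show that this constant cannot be lowered to $(\alpha-1)\rho/8$. The proof compares the prompt kernel directly with the indicator that two prompts share a mode. It uses a second-moment computation and a convexity argument, and needs neither orthogonalization nor an eigenvalue perturbation theorem.

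## 1 INTRODUCTION

The outputs of a prompt-based generative model vary because the prompts vary and because the model is random. To isolate the second effect, Jalali et al. (2024) score the output $X$ by its matrix-based conditional entropy given the prompt $T$. This entropy is defined as a difference of two spectral quantities, so its meaning as an average diversity requires proof. Their Theorem 1 addresses the question for prompts drawn from a mixture with a hidden mode $G$.

The original argument works in feature space. It moves each prompt to the mean of its mode, applies Gram–Schmidt to the features of the means, matches eigenvalues by the Hoffman–Wielandt inequality, and then corrects for the lengths of the orthogonalized vectors.

In this work, we start from the observation that the aggregate in the theorem is itself a matrix-based conditional entropy, namely $H(X,G)-H(G)$. The task is therefore to compare the kernels

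$$k_X(x,x')\,k_T(t,t')\qquad\text{and}\qquad k_X(x,x')\,\mathbf 1\{G=G'\}.$$

These are functions on the same probability space, and we can simply subtract them.

The comparison also shows that the theorem needs a correction. **We do not prove the printed inequality, because it is false.** We keep its hypotheses, its range of orders, and its linear dependence on the spread and overlap of the modes, and we change its constant. Our contributions are:

- A short, self-contained proof of the corrected theorem for every real $\alpha\ge2$.
- A three-prompt example that refutes the printed constant and shows that the corrected one is optimal up to an absolute factor.

## 2 RELATED WORK

**Entropy-based diversity scores**: The Vendi score (Friedman & Dieng, 2023) and the RKE score (Jalali et al., 2023) exponentiate the entropy of a kernel spectrum. Bach (2022) studies entropies of kernel covariance operators, and Giraldo et al. (2014) define joint and conditional entropies through Hadamard products. The closest work to ours is Jalali et al. (2024). We reuse two ideas from their proof: bounding the feature distance from a prompt to its mode's mean through the variance, and treating $H(T)$ by taking $X$ constant. A later version (Jalali et al., 2026) places its aggregation results in an appendix that we have not examined. Our comparisons and counterexample concern the earlier statement, reproduced as (4) below.

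**Kernel operators of mixtures**: Comparing the integral operator of a mixture with those of its components is an established method in spectral clustering; see Shi et al. (2009). We apply this viewpoint on a space that includes the mode label.

**Majorization and smoothness of norms**: Bapat & Sunder (1985) show that the spectrum of a Hermitian matrix majorizes that of its Hadamard product with a correlation matrix. Our Lemma 2 combines this fact with the classical smoothness of $\ell_\alpha$. Its lower bound is the entropy monotonicity in Giraldo et al. (2014). Its upper bound is an elementary relative of the Schatten-norm inequalities of Ball et al. (1994) and Ricard & Xu (2016). We prove the lemma directly, without invoking these results.

## 3 PRELIMINARIES

Let $P$ be the law of $(X,T,G)$, where $G\in\{1,\dots,m\}$ has probabilities $\omega_i>0$. Given $G=i$, the prompt $T$ has mean $\mu_i$ and total variance $\sigma_i^2=\mathbb E[\|T-\mu_i\|^2\mid G=i]$. The dependence of $X$ on $(T,G)$ is arbitrary. Primes denote an independent copy, and $\mathbb E'$ averages over that copy only.

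### 3.1 KERNEL OPERATORS

A normalized kernel for a variable $U$ has the form $k_U(u,u')=\langle\phi_U(u),\phi_U(u')\rangle$, where $\phi_U$ is a measurable map to unit vectors of a separable real Hilbert space. We allow any normalized $k_X$, and take

$$k_T(t,t')=\exp\Big(-\frac{\|t-t'\|^2}{2\sigma^2}\Big),\qquad k_G(i,j)=\mathbf 1\{i=j\},\quad \phi_G(i)=e_i.$$

A tuple of variables carries the product kernel and the tensor product feature map. Inside expectations, $k_U$ abbreviates $k_U(U,U')$.

The covariance operator $C_U=\mathbb E[\phi_U(U)\phi_U(U)^\top]$ is positive semidefinite with trace one. For a self-adjoint operator, the Schatten norm $\|\cdot\|_\alpha$ is the $\ell_\alpha$ norm of its eigenvalues. For $\alpha\ge2$ it lies between the operator norm and the Hilbert–Schmidt norm $\|\cdot\|_2$.

Let $\mathcal K_U$ be the integral operator on $L^2(P)$ with kernel $k_U$. The map $Vh=\mathbb E[h\,\phi_U(U)]$ satisfies $VV^*=C_U$ and $V^*V=\mathcal K_U$, so these operators have the same nonzero eigenvalues. Also, the Hilbert–Schmidt norm of an integral operator is the $L^2$ norm of its kernel. Hence

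$$\|C_U\|_\alpha=\|\mathcal K_U\|_\alpha\le1,\qquad \|C_U\|_2^2=\mathbb E[k_U^2].\tag{1}$$

### 3.2 MATRIX-BASED CONDITIONAL ENTROPY

The population entropies are

$$\widetilde H_\alpha(U)=\frac{\alpha}{1-\alpha}\log\|C_U\|_\alpha,\qquad \widetilde H_\alpha(X|T)=\widetilde H_\alpha(X,T)-\widetilde H_\alpha(T).$$

The Conditional-Vendi score is $\exp\widetilde H_\alpha(X|T)$. The within-mode entropy $\widetilde H_\alpha(X|G=i)$ is defined in the same way from $C_i=\mathbb E[\phi_X(X)\phi_X(X)^\top\mid G=i]$.

## 4 THE MODE AGGREGATE AS A CONDITIONAL ENTROPY

With $f(z)=e^{(1-\alpha)z}$, define the aggregate of Jalali et al. (2024) and an associated factor $\rho$:

$$A_\alpha=f^{-1}\Big(\sum_{i=1}^m\frac{\omega_i^\alpha}{\|\omega\|_\alpha^\alpha}\,f\big(\widetilde H_\alpha(X|G=i)\big)\Big),\qquad \rho=\exp\Big(\frac{\alpha-1}{\alpha}A_\alpha\Big)\ge1.$$

The operator $C_{X,G}$ is block diagonal with blocks $\omega_iC_i$, and $f(\widetilde H_\alpha(X|G=i))=\|C_i\|_\alpha^\alpha$. The sum above is therefore $\|C_{X,G}\|_\alpha^\alpha/\|\omega\|_\alpha^\alpha$, which gives

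$$A_\alpha=\widetilde H_\alpha(X,G)-\widetilde H_\alpha(G),\qquad \rho=\frac{\|\omega\|_\alpha}{\|C_{X,G}\|_\alpha}.\tag{2}$$

The cost of replacing $T$ by $G$ will be measured by the spread $v$ and the overlap $s$ of the modes:

$$v=\sum_{i=1}^m\omega_i\frac{\sigma_i^2}{\sigma^2},\qquad s=\sum_{i=1}^m\sum_{j<i}\omega_i\,e^{-\|\mu_i-\mu_j\|^2/\sigma^2},\qquad \varepsilon=v+s.\tag{3}$$

## 5 STATISTICAL INTERPRETATION UNDER A PROMPT MIXTURE

Let

$$g(z)=\frac{\alpha}{\alpha-1}\log\frac1{1-z/\|\omega\|_\alpha},$$

read as $+\infty$ when $z\ge\|\omega\|_\alpha$. In this notation, Theorem 1 of Jalali et al. (2024) asserts that for every $\alpha\ge2$,

$$\big|\widetilde H_\alpha(X|T)-A_\alpha\big|\le2g(32\,\varepsilon).\tag{4}$$

The following is the corrected statement. Proofs are given in the Appendix.

**Theorem 1.** *In the setting of Section 3, let $\alpha\ge2$ and $\delta=\min\{8(\alpha-1)\varepsilon,\ 4\sqrt\varepsilon\}$. Then*

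$$\big|\widetilde H_\alpha(X|T)-A_\alpha\big|\ \le\ g(\rho\delta)+g(\delta)\ \le\ 2g\big(8(\alpha-1)\rho\,\varepsilon\big).$$

In particular, (4) holds as printed whenever $(\alpha-1)\rho\le4$. The next result shows that the factor $(\alpha-1)\rho$ is needed in general, even when the modes are single, well-separated prompts.

**Proposition 1.** *Fix $\alpha\ge2$ and use Gaussian kernels for both $X$ and $T$. There are finitely supported models with $m=3$, all $\sigma_i=0$, arbitrarily well-separated means, and arbitrarily large $\rho$, such that*

$$\big|\widetilde H_\alpha(X|T)-A_\alpha\big|>2g\big(\tfrac18(\alpha-1)\rho\,\varepsilon\big).$$

*Taking $(\alpha-1)\rho\ge256$ shows that (4) is false for every $\alpha\ge2$.*

Two steps in Appendix A.3 of Jalali et al. (2024) account for the discrepancy. First, a bound on the squared distance between two spectra is used as a bound on the distance. The estimates there thus give an error of order $\sqrt\varepsilon$ only. Second, the error in the joint norm is divided by $\|\omega\|_\alpha$, although that norm is being compared with $\|\omega\|_\alpha/\rho$.

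In our proof, the order $\sqrt\varepsilon$ follows from one four-term expansion and the triangle inequality, which replace all of the original spectral estimates. A convexity lemma then supplies the linear order.

## 6 NUMERICAL ILLUSTRATION

The table evaluates the closed-form limits from Appendix A.2 at $\alpha=2$. There are three prompts, with weights proportional to $(1,1,\sqrt q)$. The first two have kernel similarity $0.1$ and produce the same output. The third is far away and produces one of $q$ mutually dissimilar outputs.

| $q$ | $\rho$ | True gap | Claimed bound (4) | $g(\rho\delta)+g(\delta)$ |
|---|---|---|---|---|
| $10^4$ | $57.7$ | $0.00664$ | $0.0128$ | $0.0962$ |
| $10^6$ | $577$ | $0.00664$ | $0.00128$ | $0.0947$ |
| $10^8$ | $5774$ | $0.00664$ | $0.000128$ | $0.0946$ |

As $q\to\infty$, the gap tends to a positive limit while $\varepsilon\to0$ and $\|\omega\|_2\to1$. Replacing $\varepsilon$ by $\sqrt\varepsilon$ would therefore not repair (4).

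## 7 CONCLUSION

We proved the mode aggregation property of the Conditional-Vendi score by treating the mode label as one more kernel variable. The error bound has the originally claimed form, with a constant that must grow with the order and with the within-mode diversity. The best numerical coefficient, which lies between $1/8$ and $8$, remains to be determined.

# A PROOFS

## A.1 PROOF OF THEOREM 1

Write $M=\|C_{X,T}\|_\alpha$ and $N=\|C_{X,G}\|_\alpha$. The goal is $|M-N|\le\delta$. We first bound two second moments.

**Lemma 1.** *If $\varepsilon\le N$, then*

$$\mathbb E\big[k_X^2(k_T-k_G)^2\big]\le8\varepsilon(M+N),\qquad \mathbb E\big[k_X^2k_G(1-k_T^2)\big]\le4\varepsilon N.$$

*Proof.* Put $a=\phi_X(X)$, $b=\phi_T(T)$, $c=\phi_T(\mu_G)$ and $r=b-c$. Since $\|r\|^2=2-2k_T(T,\mu_G)\le\|T-\mu_G\|^2/\sigma^2$, we have $\mathbb E\|r\|^2\le v$. Evaluating the quadratic forms of $C_{X,T}$ at $a\otimes r$ and of $C_{X,G}$ at $a\otimes e_j$ gives

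$$\mathbb E'\big[k_X^2\langle r,b'\rangle^2\big]\le M\|r\|^2,\qquad \mathbb E'\big[k_X^2\mathbf 1\{G'=j\}\big]\le N.\tag{5}$$

Now expand

$$k_T-k_G=\big(\langle c,c'\rangle-k_G\big)+\langle r,b'\rangle+\langle b,r'\rangle-\langle r,r'\rangle.$$

We bound the second moment of each term with weight $k_X^2$. The first term vanishes when $G=G'$. When $G=i>j=G'$, its square is $e^{-\|\mu_i-\mu_j\|^2/\sigma^2}$, and $\mathbb E[k_X^2\mathbf 1\{G=i,G'=j\}]\le\omega_iN$ by (5). By symmetry it contributes at most $2sN$. The middle terms contribute at most $vM$ each by (5). The last contributes at most $v^2$, as $k_X^2\le1$. By Cauchy–Schwarz and $v\le N$,

$$\mathbb E\big[k_X^2(k_T-k_G)^2\big]\le4(2sN+2vM+v^2)\le8\varepsilon(M+N).$$

When $G=G'$, we have $1-k_T^2\le2-2k_T=\|r-r'\|^2\le2\|r\|^2+2\|r'\|^2$. By symmetry and (5), the second expectation is at most $4\,\mathbb E\big[\|r\|^2\,\mathbb E'[k_X^2k_G]\big]\le4vN$. $\square$

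Next, we reduce every order $\alpha\ge2$ to order two.

**Lemma 2.** *For jointly distributed variables $U,W$ with normalized kernels,*

$$0\le\|C_U\|_\alpha^2-\|C_{U,W}\|_\alpha^2\le(\alpha-1)\,\mathbb E\big[k_U^2(1-k_W^2)\big].$$

*Proof.* By (1), the claim is that neither $F_1(\lambda)=\|\lambda\|_\alpha^2$ nor $F_2(\lambda)=(\alpha-1)\|\lambda\|_2^2-\|\lambda\|_\alpha^2$ increases from the spectrum of $C_U$ to that of $C_{U,W}$. Both functions are symmetric. They are also convex on the probability simplex in $\mathbb R^n$: $F_1$ is a squared norm, and with $y=\lambda/\|\lambda\|_\alpha$ and entrywise powers,

$$\nabla^2F_1=2(\alpha-1)\operatorname{diag}(y^{\alpha-2})-2(\alpha-2)\,y^{\alpha-1}(y^{\alpha-1})^\top\preceq2(\alpha-1)I.$$

Take $n$ independent samples of $(U,W)$, with kernel matrices $K_U,K_W$. Let $(\lambda_j,\xi_j)$ and $(\nu_i,\zeta_i)$ be orthonormal eigensystems of $\frac1nK_U$ and of the entrywise product $\frac1nK_U\odot K_W$. Then

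$$\nu_i=\sum_jS_{ij}\lambda_j,\qquad S_{ij}=(\zeta_i\odot\xi_j)^\top K_W(\zeta_i\odot\xi_j)\ge0.$$

Every row and column of $S$ sums to one, because $\sum_j\xi_j\xi_j^\top=\sum_i\zeta_i\zeta_i^\top=I$ and $K_W$ has unit diagonal. By Birkhoff's theorem, such a matrix is a convex combination of permutation matrices. Jensen's inequality gives $F_1(\nu)\le F_1(\lambda)$ and $F_2(\nu)\le F_2(\lambda)$.

Up to zeros, $\lambda$ and $\nu$ are the spectra of the empirical versions of $C_U$ and $C_{U,W}$. Each empirical operator $\widehat C$ averages $n$ independent terms of Hilbert–Schmidt norm one, so $\mathbb E\|\widehat C-C\|_\alpha^2\le\mathbb E\|\widehat C-C\|_2^2\le1/n$. Letting $n\to\infty$ proves the claim. $\square$

We now prove the theorem. If $\delta\ge N$, then $g(\rho\delta)=+\infty$ by (2). So assume $\delta<N$. Since $N\le1$, this implies $\varepsilon<N$, and Lemma 1 applies. By (1) and the triangle inequality,

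$$|M-N|\le\|\mathcal K_{X,T}-\mathcal K_{X,G}\|_2=\mathbb E\big[k_X^2(k_T-k_G)^2\big]^{1/2}\le4\sqrt\varepsilon.$$

For the linear bound, let $L=\|C_{X,T,G}\|_\alpha$. Lemma 2 gives $L\le\min\{M,N\}$, and so

$$\begin{aligned}
M^2-N^2&\le M^2-L^2\overset{(a)}{\le}(\alpha-1)\,\mathbb E\big[k_X^2k_T^2(1-k_G)\big]\overset{(b)}{\le}8(\alpha-1)\varepsilon(M+N),\\
N^2-M^2&\le N^2-L^2\overset{(c)}{\le}(\alpha-1)\,\mathbb E\big[k_X^2k_G(1-k_T^2)\big]\overset{(d)}{\le}4(\alpha-1)\varepsilon N.
\end{aligned}$$

Step (a) is Lemma 2 with $U=(X,T)$ and $W=G$, and (c) is Lemma 2 with $U=(X,G)$ and $W=T$. Steps (b) and (d) are Lemma 1, where (b) also uses $k_T^2(1-k_G)\le(k_T-k_G)^2$. Dividing by $M+N$ yields $|M-N|\le8(\alpha-1)\varepsilon$.

Thus $|M-N|\le\delta$. Since $|\log(1+t)|\le-\log(1-|t|)$ for $|t|<1$,

$$\big|\widetilde H_\alpha(X,T)-\widetilde H_\alpha(X,G)\big|=\frac\alpha{\alpha-1}\Big|\log\frac MN\Big|\le\frac\alpha{\alpha-1}\log\frac1{1-\delta/N}=g(\rho\delta).$$

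For constant $X$, the number $N$ becomes $\|\omega\|_\alpha$, which still exceeds $\delta$, and the same inequality reads $|\widetilde H_\alpha(T)-\widetilde H_\alpha(G)|\le g(\delta)$. Adding the two bounds and using (2) gives the first inequality of the theorem. The second holds because $g$ is nondecreasing and $\rho\ge1$. $\square$

## A.2 PROOF OF PROPOSITION 1

Use Gaussian kernels of bandwidth one on $\mathbb R$. Fix an integer $q\ge1$ and $\kappa\in(0,1)$. Let the modes be point masses at

$$\mu_1=0,\qquad\mu_2=\sqrt{2\log(1/\kappa)},\qquad\mu_3=R,$$

with weights $\omega=p\,(1,1,q^{1-1/\alpha})$, where $p$ normalizes the sum. Note that $k_T(\mu_1,\mu_2)=\kappa$. On the first two prompts the model outputs $X=0$. On the third it outputs a uniform element of $\{R,2R,\dots,qR\}$.

For a distribution with atoms $z_i$ of mass $\pi_i$, the nonzero spectrum of the covariance operator is that of the finite matrix $[\sqrt{\pi_i\pi_j}\,k(z_i,z_j)]$. As $R\to\infty$, the spectra therefore converge to the following:

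- for $C_{X,G}$: $p$, $p$, and $q$ copies of $pq^{-1/\alpha}$;
- for $C_{X,T}$: $p(1+\kappa)$, $p(1-\kappa)$, and $q$ copies of $pq^{-1/\alpha}$;
- for $C_T$: $p(1+\kappa)$, $p(1-\kappa)$, and $pq^{1-1/\alpha}$.

It suffices to prove the strict inequality in this limit, since it then holds for all large finite $R$. Put

$$\eta=(1+\kappa)^\alpha+(1-\kappa)^\alpha-2=\alpha(\alpha-1)\kappa^2+O(\kappa^4).$$

In the limit we have $\varepsilon=p\kappa^2$, $\rho^\alpha=(2+q^{\alpha-1})/3$, and

$$\|C_{X,G}\|_\alpha^\alpha=3p^\alpha,\qquad\|\omega\|_\alpha^\alpha=3\rho^\alpha p^\alpha,\qquad\|C_{X,T}\|_\alpha^\alpha=(3+\eta)p^\alpha,\qquad\|C_T\|_\alpha^\alpha=(3\rho^\alpha+\eta)p^\alpha.$$

Choose $q$ so that $\rho$ is as large as desired and at least $2$. By (2), as $\kappa\to0$,

$$A_\alpha-\widetilde H_\alpha(X|T)=\frac1{\alpha-1}\log\frac{1+\eta/3}{1+\eta/(3\rho^\alpha)}=\frac\alpha3\big(1-\rho^{-\alpha}\big)\kappa^2+O(\kappa^4),$$

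whereas

$$2g\big(\tfrac18(\alpha-1)\rho\,\varepsilon\big)=\frac{\alpha}{4\cdot3^{1/\alpha}}\,\kappa^2+O(\kappa^4).$$

The first coefficient of $\kappa^2$ is at least $\alpha/4$, and the second is strictly smaller than $\alpha/4$. The required inequality holds for every sufficiently small $\kappa$. Taking $\kappa$ small and then $R$ large also makes the means as well separated as desired. $\square$
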